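# The Truncated Relaxed Greedy Algorithm With an Exact Prior Learns Generic Finite Gaussian Expansions at the Rate $k^{-4/3}$

Claude

*Autonomous unpublished manuscript*

***Abstract*— The relaxed greedy algorithm of Lin, Rong, Sun, and Xu truncates its $k$th step at $\mathcal B/k$, where $\mathcal B$ is a prior bound on the $\ell^1$ norm of the target. Its known error bound contains the iteration term $k^{-1}$. We study how far this term can be improved when the prior is exact and the inputs have full support on a cube. For a class of smooth positive definite kernels, and for targets made of finitely many atoms with interior centers, we improve the term to $k^{-4/3}$, with a target-dependent constant. Under an explicit nonresonance condition we prove a matching lower bound. It holds at every large $k$ until the errors due to the sample, the dictionary, and the prior take over. For two or more Gaussian atoms, almost all weights are nonresonant. For two normalized Gaussian atoms, unequal weights give the order $k^{-4/3}$ and equal weights give $O(k^{-2})$. Finally, for the Gaussian kernel and an input density bounded below, we construct one infinite expansion on which the term is at least $k^{-1-o(1)}$ along a subsequence.**

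***Index Terms*— Generalization error, learning theory, lower bound, relaxed greedy algorithm, sparse target, stopping criterion.**

## I. Introduction

A greedy learning algorithm builds its estimator by adding one dictionary element at a time. The sample size $m$ limits the accuracy that can be reached, and the number of iterations $k$ determines the cost of reaching it. A stopping rule therefore requires knowing how the error depends on $k$.

Barron *et al.* [3] analyzed the relaxed greedy algorithm (RGA) for regression. Lin, Rong, Sun, and Xu [12] then truncated its $k$th coefficient at $\mathcal B/k$, where $\mathcal B$ is a prior bound on the $\ell^1$ norm of the target. Their error bound depends on $k$ only through a term $k^{-1}$, on which they base their stopping criterion. Their second experiment suggests a particularly favorable case: the target is a combination of four Gaussians, and $\mathcal B$ is taken to be known. We ask how fast the algorithm is in such a case.

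The truncated RGA is closely related to kernel herding and to the Frank–Wolfe method with prescribed steps [2]. For those methods, rates faster than $k^{-1}$ are known for interior targets [6], for polytopes under strict complementarity [1], [18], and for sets that are uniformly convex, globally [18] or in a local sense [14]. These results do not cover our case. The target lies inside a flat face of a set that is not a polytope, and the gradient of the risk vanishes there. The fast rates of [13] and [16] concern algorithms that refit all coefficients.

Lower bounds are known for simplices [11], for line search on polytopes [5], and for strongly convex sets [10]. There are also specially constructed examples in infinite dimensions [9], [15]. They do not determine the rate for a given sparse target and a standard kernel.

We show that, with an exact prior and a smooth kernel, the iteration term for nonresonant sparse targets has the exact order $k^{-4/3}$. To our knowledge, both the upper and the lower bound are new, even without noise. We prove them for the empirical algorithm, with bounded noise and a finite dictionary. Two further results show that the main hypotheses are needed. A resonant pair of Gaussians is learned at the rate $O(k^{-2})$, and a single infinite Gaussian expansion rules out every exponent larger than one.

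Section II fixes the setting, and Section III states the results. Section IV verifies nonresonance for Gaussian targets. Section V contains the proofs of the theorems, and Section VI concludes.

## II. Preliminaries

### A. Learning Framework

Let $X=[-1,1]^d$. Let $\rho$ be a probability measure on $X\times[-M,M]$ whose marginal $\rho_X$ has support $X$, and let $(x_i,y_i)_{i=1}^m$ be drawn independently from $\rho$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $H=L^2_{\rho_X}$. A subscript $m$ marks their empirical versions. The risk $\mathcal E(f)=\int(f(x)-y)^2d\rho$ and the regression function $f_\rho$ satisfy
$$\mathcal E(f)-\mathcal E(f_\rho)=\|f-f_\rho\|^2 .$$

Throughout, the kernel has the form
$$\phi(z,x)=\Phi(z-x),\qquad \Phi(t)=\int e^{i\xi\cdot t}d\mu(\xi),\qquad \Phi\in C^4(\mathbf R^d),\tag{1}$$
where $\mu$ is a finite, even, nonnegative measure whose support has nonempty interior. This covers Gaussians, inverse multiquadrics, and the Wendland functions of class $C^4$. The normalized atoms are
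$$g_z=\frac{\phi(z,\cdot)}{\|\phi(z,\cdot)\|},\qquad \hat g_z=\frac{\phi(z,\cdot)}{\|\phi(z,\cdot)\|_m}.$$
Gradients of atoms are taken with respect to $z$. For $u\in H$ we put $u^\sharp(z)=\langle u,g_z\rangle$, so that $\|u^\sharp\|_{C^2(X)}\le C\|u\|$.

### B. The Truncated RGA

Let $Z\subseteq X$ be a nonempty closed set of centers, with fill distance $\eta=\max_{x\in X}\operatorname{dist}(x,Z)$. For $n$ quasi-uniform centers, $\eta=O(n^{-1/d})$.

The algorithm of [12] starts from $f_0=0$. At step $k$ it chooses $(\sigma_k,\zeta_k)\in\{\pm1\}\times Z$ to maximize
$$\langle y-(1-1/k)f_{k-1},\ \sigma\hat g_z\rangle_m ,$$
with ties broken arbitrarily. Let $\beta_k$ be the smaller of this maximum and $\mathcal B/k$. Then
$$f_k=(1-1/k)f_{k-1}+\beta_k\sigma_k\hat g_{\zeta_k}.\tag{2}$$
The population version, denoted by $m=\infty$, uses $f_\rho$, $g_z$, and $\langle\cdot,\cdot\rangle$ in place of $y$, $\hat g_z$, and $\langle\cdot,\cdot\rangle_m$.

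Consider a Lipschitz kernel and a target that can be approximated uniformly to within $\mathcal Bn^{-r}$ by expansions of $\ell^1$ norm at most $\mathcal B$ in the $n$ atoms. The bound stated in [12, Theorem 1], with confidence $1-\delta$, is
$$\mathcal E(f_k)-\mathcal E(f_\rho)\le C\mathcal B^2\Big(m^{-\frac{d+2}{2d+2}}\log\frac2\delta+k^{-1}+n^{-2r}\Big).\tag{3}$$
We use (3) only for comparison.

## III. Sparse Targets and Their Iteration Rates

### A. Motivation

The following heuristic explains the exponent. Suppose that the scaled residual $k(f_\rho-f_k)$ has size $T$. Its correlation with the dictionary then has peaks of curvature about $T$ near the true centers. Each update changes the slope at the other centers by an amount of order one, which moves their peaks by about $1/T$.

The algorithm thus keeps selecting slightly misplaced atoms. The first-order effects of these displacements can cancel. The second-order effects accumulate, and each step adds about $T^{-2}$ to $T$. Hence $T\approx k^{1/3}$, and the squared error is about $k^{-4/3}$. To escape this, the slope at each center must return to zero whenever that center is due to be selected. This is an arithmetic condition on the weights.

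### B. Sparse and Nonresonant Targets

We call the target *sparse* if
$$f_\rho=\sum_{i=1}^N a_i\psi_i,\qquad \psi_i=s_ig_{t_i},\qquad a_i>0,\quad s_i=\pm1,\tag{4}$$
where the $t_i$ are distinct interior points of $X$. No minimal separation is required. The *exact prior* is $\mathcal B_*=\sum_i a_i$. It is measured with normalized atoms, because these are the atoms that (2) adds. By Lemma 4 below, no expansion of $f_\rho$ has smaller $\ell^1$ norm.

Define vectors in $\mathbf R^d$ by
$$\gamma_{il}=\langle\psi_l,\nabla g_{t_i}\rangle,\qquad \bar\gamma_i=\mathcal B_*^{-1}\sum_l a_l\gamma_{il}.$$
Since $\|g_z\|\equiv1$, we have $\gamma_{ii}=0$.

*Definition 1:* The target (4) is *nonresonant* if there is an index $i$ such that
$$\sum_{l=1}^N n_l(\gamma_{il}-\bar\gamma_i)\ne0\tag{5}$$
for all nonnegative integers $n_1,\dots,n_N$ with $n_i=1$.

### C. Learning Rates

The errors due to the sample, the dictionary, and the prior are measured by
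$$\theta=\sqrt{\frac{\log(2/\delta)}m}+\eta^2+|\mathcal B-\mathcal B_*| .\tag{6}$$

*Theorem 1:* Let $\phi$ satisfy (1) and let $f_\rho$ be sparse. There are positive constants $c,C,k_0$, depending only on $\phi,\rho_X,M$, and $f_\rho$, with the following property. Let $0<\delta<1$ and $m\ge C\log(2/\delta)$. With probability at least $1-\delta$, the following hold for all $Z$ and all $0<\mathcal B\le2\mathcal B_*$.

(a) For every $k\ge1$,
$$\mathcal E(f_k)-\mathcal E(f_\rho)\le C(k^{-4/3}+\theta^2).\tag{7}$$

(b) If $f_\rho$ is nonresonant, then for every $k$ with $k_0\le k\le c\,\theta^{-3/2}$,
$$\mathcal E(f_k)-\mathcal E(f_\rho)\ge c\,k^{-4/3}.\tag{8}$$

(c) If $N=2$ and $a_1=a_2$, then for every $k\ge1$,
$$\mathcal E(f_k)-\mathcal E(f_\rho)\le C(k^{-2}+\theta^2).\tag{9}$$

The statements also hold, deterministically, for $m=\infty$.

*Theorem 2:* Let $\phi$ be Gaussian, and let $\rho_X$ have a density bounded below by a positive constant. There are a function $f=\sum_{i\ge1}c_ig_{z_i}$ with $\sum_i|c_i|=1$ and an infinite set $\mathcal K\subset\mathbf N$ with the following property. Suppose that $f_\rho=f$ and $\mathcal B=1$. If $k\in\mathcal K$, $m\ge Ck^2\log(2/\delta)$, and $\eta\le1/k$, then with probability at least $1-\delta$,
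$$\mathcal E(f_k)-\mathcal E(f_\rho)\ge k^{-1-C/\log\log k}.\tag{10}$$
Here $C$ depends only on $\phi,\rho_X$, and $M$.

*Remark 1:* Take $m=\infty$, $Z=X$, and $\mathcal B=\mathcal B_*$. Then $\theta=0$, so each nonresonant target satisfies $\|f_k-f_\rho\|^2\asymp k^{-4/3}$ for all large $k$. The exponent is the same in every dimension and for every kernel in (1).

*Remark 2:* Fix $\delta$, and suppose that $\eta^2$ and $|\mathcal B-\mathcal B_*|$ are $O(m^{-1/2})$. By (7), $m^{3/4}$ iterations give the parametric error $O(1/m)$. For a nonresonant target, (8) shows that no choice with $k_0\le k=o(m^{3/4})$ does so. A stopping rule based on $k^{-1}$ would require order $m$ iterations for this accuracy.

*Remark 3:* Theorem 2 excludes every bound of the form $C(k^{-1-\epsilon}+m^{-\epsilon}+\eta^\epsilon)$, $\epsilon>0$, for general $\ell^1$ targets, even if $C$ may depend on the target. Thus the exponent of $k$ in (3) cannot be improved through the smoothness of the kernel alone.

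## IV. Gaussian Examples

Let $\Phi(t)=e^{-\kappa|t|^2/2}$ with $\kappa>0$, and put $L(z)=\log\int e^{2\kappa z\cdot x-\kappa|x|^2}d\rho_X(x)$. Then
$$g_z(x)=\omega(z)\,e^{\kappa z\cdot x}e^{-\kappa|x|^2/2},\qquad \omega=e^{-L/2}.\tag{11}$$
The function $L$ is real analytic. Its Hessian is a positive multiple of the covariance matrix of a measure with support $X$, so it is positive definite. From
$$\langle g_z,g_{z'}\rangle=\exp\Big(L\big(\tfrac{z+z'}2\big)-\tfrac12L(z)-\tfrac12L(z')\Big)$$
we obtain
$$\langle g_{z'},\nabla g_z\rangle=\tfrac12\langle g_z,g_{z'}\rangle\Big(\nabla L\big(\tfrac{z+z'}2\big)-\nabla L(z)\Big).\tag{12}$$
By strict convexity, this vector is nonzero whenever $z\ne z'$.

*Proposition 1:* Let $\phi$ be Gaussian, let $N\ge2$, and let the signs be arbitrary.

(i) For every choice of centers, almost all weights are nonresonant.

(ii) If $N\le d+1$, then for almost every choice of centers, all weights that are not all equal are nonresonant. If $N=2$, this holds for every pair of centers.

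*Proof:* Assume $\mathcal B_*=1$. If (5) fails for $i=1$, then $\bar\gamma_1$ is a rational convex combination of the $\gamma_{1l}$, so it lies in a countable set. Since $\gamma_{11}=0\ne\gamma_{12}$, the map $a\mapsto\bar\gamma_1$ is affine and nonconstant on the simplex. Its level sets are null, which proves (i).

For (ii), suppose that for each $i$ the vectors $\gamma_{il}$, $l\ne i$, are linearly independent. Choose $i$ with $a_i$ maximal. If (5) fails and $\bar n=\sum_l n_l$, then
$$\sum_{l\ne i}(n_l-\bar na_l)\gamma_{il}=0 .$$
Hence $n_l=\bar na_l$ for $l\ne i$, and summation gives $\bar na_i=1$. Every ratio $a_l/a_i$ is therefore a positive integer, so all weights are equal.

For $N=2$ the independence always holds, by (12). For $N\le d+1$, the relevant Gram determinant is real analytic in the centers. It is nonzero when the $t_l-t_i$ are small multiples of distinct coordinate vectors, because the Hessian of $L$ is invertible. Its zero set is therefore null. ∎

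Proposition 1 and Theorem 1 cover every sparse target with two Gaussian atoms. In the setting of Remark 1,
$$\|f_k-f_\rho\|^2\asymp k^{-4/3}\quad\text{if }a_1\ne a_2,\qquad \|f_k-f_\rho\|^2=O(k^{-2})\quad\text{if }a_1=a_2 .$$

The target in the second experiment of [12] has $N=d=4$ and coefficients $0.1,0.2,0.3,0.4$ before normalization. By analyticity, its normalized weights coincide only for a null set of centers. After rescaling the cube, this target is therefore nonresonant for almost every choice of centers.

## V. Proofs of the Theorems

We first reduce the algorithm to a perturbed recursion in $H$. We then control the displacements of the selected atoms, derive the upper and lower bounds of Theorem 1, and prove Theorem 2.

Write $f=f_\rho$. In Theorem 1 we divide the outputs and the prior by $\mathcal B_*$, so that $\mathcal B_*=1$. In both theorems we then have $\|f\|\le1$ and $\mathcal B\le2$. Constants $c,C$ may change from line to line and depend only on $\phi,\rho_X,M$, and $f$.

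### A. Sample Error and Dictionary Error

Define
$$F_k(z)=\langle ky-(k-1)f_{k-1},\hat g_z\rangle_m,\qquad \lambda_k=\max_Z|F_k|=\sigma_kF_k(\zeta_k).$$
With $b_k=k\beta_k=\min\{\lambda_k,\mathcal B\}$, formula (2) gives $kf_k=\sum_{j\le k}b_j\sigma_j\hat g_{\zeta_j}$. Put
$$v_k=b_k\sigma_kg_{\zeta_k},\qquad w_k=\sum_{j\le k}(f-v_j),\qquad u_k=w_{k-1}+f .$$
Thus $u_1=f$ and $u_{k+1}=u_k+f-v_k$. Finally, let $E_k=F_k-u_k^\sharp$ and $E_0=0$.

*Lemma 1:* There are constants $C_1,C_2$ such that the following holds for $m\ge C_2\log(2/\delta)$. We have $\nu:=C_1\sqrt{\log(2/\delta)/m}\le1$, and with probability at least $1-\delta$,
$$\|E_k-E_{k-1}\|_{C^2}\le\nu,\qquad \|f-f_k-w_k/k\|\le\nu\tag{13}$$
for all $k$, all $Z$, and all $\mathcal B\le2$.

*Proof:* Consider the functions $y\,\partial^\alpha g_z(x)$ and $\partial^{\alpha}g_{z}(x)\,\partial^{\alpha'}g_{z'}(x)$ with $|\alpha|,|\alpha'|\le2$. They are uniformly bounded and uniformly Lipschitz in $(z,z')\in X^2$. Their covering numbers in the uniform norm are therefore $O(\epsilon^{-2d})$. By symmetrization, Dudley's integral, and the bounded differences inequality [17, Chs. 4 and 5], all their empirical means are within $\nu_0=C\sqrt{\log(2/\delta)/m}$ of their expectations, with probability at least $1-\delta$.

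On this event, $z\mapsto\|g_z\|_m^2-1$ has $C^2$ norm $O(\nu_0)$. If $C_2$ is large, so does $z\mapsto\|g_z\|_m^{-1}-1$. Since $\hat g_z=g_z/\|g_z\|_m$, the second inequality in (13) follows. It also follows that
$$\langle y,\hat g_z\rangle_m-f^\sharp(z)\qquad\text{and}\qquad\langle\hat g_{z'},\hat g_z\rangle_m-g_{z'}^\sharp(z)$$
have $C^2$ norms $O(\nu_0)$ in $z$, uniformly in $z'$. Each $E_k-E_{k-1}$ is the first of these functions plus a multiple of the second, with coefficient at most $2$ in absolute value. ∎

From now on we assume (13), and all arguments are deterministic. For $m=\infty$, (13) holds with $\nu=0$.

*Lemma 2:* Let $t$ be an interior point of $X$, let $G\in C^2(X)$, and let $\zeta$ maximize $G$ on $Z$. With $C$ depending only on $t$ and $d$,
$$G(\zeta)\ge G(t)-C\|G\|_{C^2}\eta^2,\qquad |\nabla G(t)|\le C\|G\|_{C^2}(|\zeta-t|+\eta).$$

*Proof:* Let $t'$ be at distance more than $2\eta$ from the boundary, and let $e$ be a unit vector with $e\cdot\nabla G(t')=|\nabla G(t')|$. Some point of $Z$ lies within $\eta$ of $t'+2\eta e$. Taylor's formula gives
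$$G(\zeta)\ge G(t')+\eta|\nabla G(t')|-C\|G\|_{C^2}\eta^2 .$$
The choice $t'=t$ gives the first claim. The choice $t'=\zeta$ gives $|\nabla G(\zeta)|\le C\|G\|_{C^2}\eta$, and hence the second claim. (For $\eta=0$, use $\nabla G(\zeta)=0$.)

If $t$ is within $2\eta$ of the boundary, then $\eta\ge c$ and the first claim is trivial. If $\zeta$ is, then $|\zeta-t|+\eta\ge c$ and the second claim is trivial. ∎

### B. Displacements of the Selected Atoms

In Subsections B–D the target is sparse. We use $\theta=\nu+\eta^2+|\mathcal B-1|$, which is equivalent to (6) up to constants.

*Lemma 3:* The functions $u^\sharp$, $u\in H$, are dense in $C^2(X)$.

*Proof:* The function $z\mapsto\|\phi(z,\cdot)\|$ is positive and of class $C^4$, so we may replace $g_z$ by $\phi(z,\cdot)$. Let $\Lambda\in C^2(X)^*$ annihilate all functions $z\mapsto\langle u,\phi(z,\cdot)\rangle$. We can represent $\Lambda$ by measures on $X$ acting on derivatives of order at most two.

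The $C^2$ function $x\mapsto\Lambda\phi(\cdot,x)$ is orthogonal to $H$, so it vanishes on $X$. Applying $\Lambda$ once more gives
$$\int|\Lambda(e^{i\xi\cdot})|^2d\mu(\xi)=0 .$$
The interchange is justified because $\Phi\in C^4$ implies that $\mu$ has finite fourth moments. The analytic function $\xi\mapsto\Lambda(e^{i\xi\cdot})$ thus vanishes on an open set, and hence everywhere. Therefore $\Lambda$ annihilates all polynomials, and $\Lambda=0$. ∎

By Lemma 3, the vectors $g_{t_i}$ and $\partial_jg_{t_i}$ are linearly independent. So there is a bounded linear map $J:C^2(X)\to H$ such that $(JE)^\sharp$ and $E$ have the same values and gradients at all $t_i$. Consequently,
$$|E(z)-(JE)^\sharp(z)|\le C\|E\|_{C^2}\min_i|z-t_i|^2 .\tag{14}$$

Put $\Delta(\sigma,z)=\min_i(|z-t_i|+|\sigma-s_i|)$. The next lemma supplies a dual certificate with quadratic decay. Such certificates, and their use in controlling misplaced mass, come from super-resolution theory [4], [8].

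*Lemma 4:* There is $p\in H$ with $\langle p,\psi_i\rangle=1$ for all $i$ and
$$\sigma p^\sharp(z)\le1-c\,\Delta(\sigma,z)^2\qquad(\sigma=\pm1,\ z\in X).$$

*Proof:* Choose a smooth $G$ that equals $s_i(1-|z-t_i|^2)$ near each $t_i$ and satisfies $|G|<1$ away from the centers. By compactness, $\sigma G\le1-2c\Delta^2$ for some $c>0$. By Lemma 3, choose $p_0$ such that $E=G-p_0^\sharp$ is small in $C^2$, and put $p=p_0+JE$. If $E$ is small enough, (14) gives $|G-p^\sharp|\le c\min_i|z-t_i|^2$. Both claims follow. ∎

Let $i(k)$ attain the minimum in $\Delta_k=\Delta(\sigma_k,\zeta_k)$, and put
$$e_k=\big(\Delta_k^2+|b_k-1|\big)^{1/2},\qquad S_K=\sum_{k\le K}e_k^2 .$$
The $e_k$ are bounded. With $i=i(k)$, Taylor's formula in $H$ gives
$$v_k=\psi_i+s_i(\zeta_k-t_i)\cdot\nabla g_{t_i}+O(e_k^2).\tag{15}$$
If $\sigma_k\ne s_i$, then $e_k\ge2$ and (15) is trivial.

Since $b_k\le1+\theta$ and $\Delta_k$ is bounded, Lemma 4 yields
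$$\langle p,f-v_k\rangle\ge1-b_k+cb_k\Delta_k^2\ge c'e_k^2-2\theta .$$
Summing, we obtain
$$cS_K\le\langle p,w_K\rangle+2K\theta.\tag{16}$$

We now absorb the sample error into the recursion. Put
$$\tilde u_k=u_k+JE_k,\qquad \tilde v_k=v_k-J(E_{k+1}-E_k),\qquad \varepsilon_k=\tilde v_k-\psi_{i(k)} .$$
Then $\tilde u_{k+1}=\tilde u_k+f-\tilde v_k$ and $\|\varepsilon_k\|\le C(e_k+\nu)$. Fix $K\ge1$ and let
$$T=1+K\theta+\max_{k\le K+1}\|\tilde u_k\| .$$
By (13) and (16),
$$\|w_k\|\le CT,\qquad \|F_k\|_{C^2}\le CT\quad(k\le K),\qquad S_K\le CT.\tag{17}$$

*Lemma 5:* There are $\tau_k\ge0$ with $\sum_{k\le K}\tau_k\le CT(1+K\theta)$ such that
$$\langle\tilde u_k,\tilde v_k\rangle\ge\max_i\langle\tilde u_k,\psi_i\rangle-\tau_k\qquad(k\le K).$$

*Proof:* By (13) and (14), $|F_k(z)-\tilde u_k^\sharp(z)|\le CK\nu\min_i|z-t_i|^2$. Hence
$$\langle\tilde u_k,\tilde v_k\rangle\ge b_k\lambda_k-CK\nu e_k^2-CT\nu .$$
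If $b_k=\mathcal B$, then $|b_k\lambda_k-\lambda_k|\le CT\theta$. Otherwise $\lambda_k=b_k\le2$, and $|b_k\lambda_k-\lambda_k|\le2e_k^2$. Lemma 2, applied to $s_iF_k$, gives for every $i$
$$\lambda_k\ge s_iF_k(t_i)-CT\eta^2=\langle\tilde u_k,\psi_i\rangle-CT\eta^2 .$$
We may therefore take $\tau_k=C((1+K\theta)e_k^2+T\theta)$. The bound on the sum follows from (17). ∎

### C. Upper Bounds

The classical argument allows $\|\tilde u_k\|^2$ to grow by a constant at each step. We use a potential that ignores bounded oscillations along the face containing $f$. Its growth is controlled by the displacements $e_k$.

*Proof of Theorem 1(a):* Let $P$ be the orthogonal projection onto $V=\operatorname{span}\{\psi_i-f\}$, and let $P^\perp=I-P$. Since $\sum_ia_i(\psi_i-f)=0$ with all $a_i>0$, compactness of the unit sphere of $V$ gives $c_0>0$ such that
$$\max_i\langle u,\psi_i-f\rangle\ge c_0\|Pu\|\qquad(u\in H).$$
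Let $D$ be a constant bounding all $\|f-\tilde v_k\|$. Put $R=D+D^2/(2c_0)$ and
$$\Psi_k=\|P^\perp\tilde u_k\|^2+\max\{\|P\tilde u_k\|^2,R^2\}.$$
Note that $\Psi_k\ge\|\tilde u_k\|^2$ and $\Psi_1\le C$.

Suppose first that $\|P\tilde u_{k+1}\|>R$. Then $\|P\tilde u_k\|\ge R-D$, and Lemma 5 gives
$$\Psi_{k+1}-\Psi_k\le\|\tilde u_{k+1}\|^2-\|\tilde u_k\|^2\le-2c_0(R-D)+2\tau_k+D^2=2\tau_k .$$

Suppose next that $\|P\tilde u_{k+1}\|\le R$, so that $\|P\tilde u_k\|\le R+D$. We have $P^\perp\tilde u_{k+1}=P^\perp\tilde u_k-P^\perp\varepsilon_k$. Lemma 5 gives $\langle\tilde u_k,\varepsilon_k\rangle\ge-\tau_k$. Therefore
$$\Psi_{k+1}-\Psi_k\le-2\langle\tilde u_k,\varepsilon_k\rangle+2\langle P\tilde u_k,\varepsilon_k\rangle+\|\varepsilon_k\|^2\le2\tau_k+C(e_k+\nu).$$

Sum these bounds up to any index not exceeding $K$. Since $\sum_{k\le K}e_k\le\sqrt{KS_K}\le C\sqrt{KT}$, we get
$$T^2\le CT(1+K\theta)+C\sqrt{KT}.$$
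It follows that
$$T\le C(K^{1/3}+K\theta).\tag{18}$$
By (13) and (17), $\|f-f_K\|\le CT/K+\nu$, which proves (7). ∎

*Proof of Theorem 1(c):* Let $h=(\psi_1-\psi_2)/2$. Put $\chi_k=1$ if $i(k)=1$, and $\chi_k=-1$ otherwise. Then $\tilde u_{k+1}=\tilde u_k-\chi_kh-\varepsilon_k$. This time define
$$\Psi_k=\min_\pm\|\tilde u_k\pm h/2\|^2,\qquad r_k=\max\{0,-2\chi_k\langle\tilde u_k,h\rangle\}.$$
We have $\|\tilde u_k-\chi_kh/2\|^2=\Psi_k+r_k$, and Lemma 5 says that $\langle\tilde u_k,\varepsilon_k\rangle\ge r_k-\tau_k$. Hence
$$\Psi_{k+1}\le\|\tilde u_k-\chi_kh/2-\varepsilon_k\|^2\le\Psi_k+2\tau_k+\chi_k\langle h,\varepsilon_k\rangle+\|\varepsilon_k\|^2 .$$

Using $J$, choose $q\in H$ with
$$q^\sharp(t_1)=q^\sharp(t_2)=0,\qquad\nabla q^\sharp(t_1)=\nabla h^\sharp(t_1),\qquad\nabla q^\sharp(t_2)=-\nabla h^\sharp(t_2).$$
By (15), $\chi_k\langle h,\varepsilon_k\rangle=\langle q,v_k\rangle+O(e_k^2+\nu)$. Since $\langle q,f\rangle=0$, we also have
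$$\sum_{j\le k}\langle q,v_j\rangle=-\langle q,w_k\rangle=O(T).$$
Summation and (17) now give $T^2\le CT(1+K\theta)$. Thus $T\le C(1+K\theta)$, and (9) follows. ∎

### D. Lower Bound

*Proof of Theorem 1(b):* Assume $\theta\le c_1K^{-2/3}$, where $c_1\le1$ will be chosen below. The other constants do not depend on $c_1$. By (17) and (18),
$$T\le CK^{1/3},\qquad\sum_{k\le K}e_k\le CK^{2/3}.$$

Let $K_l$ count the steps $k\le K$ with $i(k)=l$. By (15),
$$w_K=\sum_l(a_lK-K_l)\psi_l+O(K^{2/3}).$$
The $\psi_l$ are linearly independent, so $K_l=a_lK+O(K^{2/3})$.

Let $i$ be the index in Definition 1. Call a pair $k<k'\le K$ a *return* if $k$ and $k'$ are successive steps with index $i$. For $K\ge k_0$ there are at least $a_iK/2$ returns. Their lengths $k'-k$ sum to at most $K$. Hence at least $a_iK/4$ of them have length at most $4/a_i$.

Consider such a short return. Let $n_l$ count the steps $j\in[k,k')$ with $i(j)=l$, so that $n_i=1$. By (13) and (15),
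$$\begin{aligned}\nabla F_{k'}(t_i)-\nabla F_k(t_i)&=\sum_{j=k}^{k'-1}\langle f-v_j,\nabla g_{t_i}\rangle+O(\nu)\\&=\sum_ln_l(\bar\gamma_i-\gamma_{il})+O\Big(\nu+\sum_{j=k}^{k'-1}e_j\Big).\end{aligned}$$
Only finitely many vectors $(n_l)$ have $\sum_ln_l\le4/a_i$. By (5), the main term therefore has norm at least a constant $\Gamma>0$.

On the other hand, Lemma 2 applied to $\sigma_jF_j$ gives
$$|\nabla F_j(t_i)|\le CT(e_j+\eta)\qquad(j=k,k').$$
Consequently,
$$\Gamma\le CT\sum_{j=k}^{k'}e_j+C(T\eta+\nu).$$
The last term is at most $C\sqrt{c_1}$, which is below $\Gamma/2$ for small $c_1$.

Each step belongs to at most two returns. Summing over the short returns gives
$$K\le CT\sum_{j\le K}e_j\le CK^{1/3}\sqrt{KS_K},$$
and so $S_K\ge cK^{1/3}$. By (16) and (13),
$$\langle p,f-f_K\rangle\ge cK^{-2/3}-C\theta\ge\tfrac c2K^{-2/3},\tag{19}$$
after decreasing $c_1$ if necessary. The Cauchy–Schwarz inequality gives (8). ∎

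### E. An Infinite Expansion

Assume the hypotheses of Theorem 2 and recall (11). Define the nodes
$$z_{\ell,j}=(\cos(j\pi/\ell),0,\dots,0),\qquad0\le j\le\ell .$$
A double prime on a sum over $0\le j\le\ell$ means that its first and last terms are halved. For an integer $a$,
$${\sum_j}''\cos(aj\pi/\ell)=\begin{cases}\ell,&2\ell\mid a,\\0,&\text{otherwise.}\end{cases}\tag{20}$$

We use two classical facts [7], applied in each variable. Markov's inequality states that $\|\partial_iQ\|_\infty\le(\deg Q)^2\|Q\|_\infty$ on $X$. By Jackson's theorem, a $C^\infty$ function is approximated on $X$ by polynomials faster than any negative power of their degree.

*Lemma 6:* There is $A\ge2$ such that the following hold for all $\ell\ge9$.

(i) Some convex combination $h_\ell$ of the atoms $(-1)^jg_{z_{\ell,j}}$ satisfies $\|h_\ell\|\le A^\ell/\ell!$.

(ii) If $Q$ is a polynomial of degree at most $\ell+2$ with $|Q|\le2$ on $X$, then some $p_Q\in H$ satisfies $\|p_Q\|\le A^\ell\ell!$ and $\|p_Q^\sharp-Q\|_\infty\le A\ell^{-15}$.

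(iii) If $\|u\|\le\ell!$, then $\|u^\sharp\|_{C^2}\le A\ell^4(1+\|u^\sharp\|_\infty)$.

*Proof:* (i) By (20), the functional $G\mapsto\sum_j''(-1)^jG(\cos(j\pi/\ell))$ annihilates polynomials of degree below $\ell$. Expanding the exponential in (11), we get
$$\Big\|{\sum_j}''(-1)^jg_{z_{\ell,j}}/\omega(z_{\ell,j})\Big\|\le C^\ell/\ell! .$$
Divide by $\sum_j''1/\omega(z_{\ell,j})\ge c\ell$.

(ii) Choose a polynomial $W$ of degree at most $\sqrt\ell$ with $\|W-1/\omega\|_\infty\le C\ell^{-15}$. Write $QW=\sum_\alpha G_\alpha z^\alpha$. Its degree is at most $\ell+2+\sqrt\ell\le2\ell$, and $\alpha!\le C^\ell\ell!$ whenever $G_\alpha\ne0$.

Expansion in Legendre polynomials shows that the coefficient vector of a polynomial of degree at most $2\ell$ has norm at most $C^\ell$ times its $L^2(dx)$ norm. Hence $|G_\alpha|\le C^\ell$. Since the density is bounded below, it also follows that the Gram matrix in $H$ of the monomials of degree at most $2\ell$ has least eigenvalue at least $C^{-\ell}$.

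So there is a polynomial $q$ with $\|q\|\le C^\ell\ell!$ and
$$\int q(x)x^\alpha d\rho_X=\alpha!\,\kappa^{-|\alpha|}G_\alpha\qquad(|\alpha|\le2\ell).$$
For $p_Q=q\,e^{\kappa|x|^2/2}$, expansion of the exponential gives
$$p_Q^\sharp=\omega QW+O\big(C^\ell\ell!/(2\ell)!\big)=Q+O(\ell^{-15}).$$

(iii) The Taylor coefficients of $u^\sharp/\omega$ at the origin are bounded by $\|u\|\kappa^{|\alpha|}/\alpha!$. The terms of degree above $2\ell$ therefore have total $C^2$ norm at most $C$. Apply Markov's inequality twice to the remaining polynomial. ∎

*Proof of Theorem 2:* Let $\ell_1\ge9$ be a power of $3$, and let $\ell_{i+1}=3^{\ell_i}$. With $t=z_{3,2}$ and $t'=z_{3,0}$, define
$$f=\tfrac34g_t+\Big(\tfrac14-\sum_i\ell_i^{-1}\Big)g_{t'}+\sum_i\ell_i^{-1}h_{\ell_i}.\tag{21}$$
The coefficients have absolute sum one. By (12), we can fix $\ell_1$ so large that
$$\langle f,\nabla g_t\rangle\ne0.\tag{22}$$

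Let $\ell=\ell_i$ be large, and put $K=\lfloor(\ell!/A^\ell)^2\rfloor$. These integers form the set $\mathcal K$. The hypotheses give $\nu,\eta\le1/K$.

The number $\ell$ is an odd multiple of $3$ and of each earlier $\ell_{i'}$. Thus every signed atom in (21) has the form $(-1)^jg_{z_{\ell,j}}$, apart from terms of total weight at most $2\cdot3^{-\ell}$.

*Step 1: Most of the functions $F_k$ have small curvature.* For $k\le K$, put $U_k=\|u_k^\sharp\|_\infty$. Since $\|u_k\|\le2K$, $\eta\le1/K$, and $\|E_k\|_{C^2}\le1$,
$$\sigma_ku_k^\sharp(\zeta_k)\ge\lambda_k-1\ge U_k-C .$$
If $b_k<1$, then $\lambda_k<1$ and $U_k\le C$. So $\langle u_k,v_k\rangle\ge U_k-C$ in all cases, and
$$\|u_{k+1}\|^2\le\|u_k\|^2+2\langle u_k,f\rangle-2U_k+C.\tag{23}$$

As $\langle u_k,f\rangle\le U_k$, this first gives $\|u_k\|\le C\sqrt K\le\ell!$. Lemma 6(i) then gives $|\langle u_k,h_\ell\rangle|\le C$, whence
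$$\langle u_k,f\rangle\le(1-1/\ell)U_k+C .$$
Summing (23) again, we find $\sum_{k\le K}U_k\le C\ell K$. By Lemma 6(iii), $\sum_{k\le K}\|F_k\|_{C^2}\le C\ell^5K$. Thus all but $O(K/\ell)$ steps satisfy
$$\|F_k\|_{C^2}\le\ell^6.\tag{24}$$

*Step 2: A small error forces most steps close to $t$.* Suppose that
$$\|w_K\|/K\le\ell^{-15}/(A^\ell\ell!).\tag{25}$$
For $Q$ as in Lemma 6(ii), let $Q[f]$ be the number obtained by replacing each atom $g_z$ in the expansion (21) with $Q(z)$. Testing $w_K$ against $p_Q$ gives
$$\frac1K\sum_{k\le K}b_k\sigma_kQ(\zeta_k)=Q[f]+O(\ell^{-15}).\tag{26}$$

Write $z=(\cos\vartheta,z')$ with $0\le\vartheta\le\pi$. First take $Q(z)=\cos(\ell\vartheta)(1-|z'|^2/d)$. Then $|Q|\le1$ and $Q[f]\ge1-4\cdot3^{-\ell}$. By (26), all but $O(K/\ell)$ steps have $b_k\sigma_kQ(\zeta_k)\ge1-\ell^{-14}$. For each such step there is a $j$ with
$$b_k\ge1-\ell^{-14},\qquad\sigma_k=(-1)^j,\qquad|\zeta_k-z_{\ell,j}|\le C\ell^{-7}.\tag{27}$$

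Next take
$$Q(z)=\frac2\ell{\sum_j}''\cos(2\pi j/3)\cos(j\vartheta).$$
By (20), this polynomial equals $1$ at $t$ and $0$ at the other nodes. Also $|Q|\le2$, $|\nabla Q|\le2\ell^2$, and $Q[f]\ge3/4-4\cdot3^{-\ell}$. By (26), at least $(3/4-O(1/\ell))K$ steps satisfy (27) with $z_{\ell,j}=t$.

*Step 3: Two such steps cannot be consecutive.* For large $\ell$, more than $2K/3$ steps satisfy both (24) and (27) with node $t$. Two of them, say $k$ and $k+1$, must be consecutive. By Lemma 2,
$$|\nabla F_k(t)|+|\nabla F_{k+1}(t)|\le C\ell^6(\ell^{-7}+1/K)=O(1/\ell).$$
However, $v_k=g_t+O(\ell^{-7})$ and $\langle g_t,\nabla g_t\rangle=0$, so
$$\nabla F_{k+1}(t)-\nabla F_k(t)=\langle f,\nabla g_t\rangle+O(\ell^{-7}).$$
This contradicts (22) for large $\ell$.

Hence (25) fails, and $\|w_K\|/K\ge C^{-\ell}K^{-1/2}$. Since $\log K\sim2\ell\log\ell$, we have $\ell=O(\log K/\log\log K)$. The error $\nu\le1/K$ in (13) is negligible in comparison, and (10) follows. ∎

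## VI. Concluding Remarks

With an exact prior, the Gaussian dictionary exhibits three different iteration rates. A pair of normalized atoms with equal weights gives $O(k^{-2})$. Almost every sparse target with at least two atoms gives exactly the order $k^{-4/3}$. When the input density is bounded below, an infinite expansion can be as slow as $k^{-1-o(1)}$ along a subsequence.

*Remark 4:* Inequality (19) involves one fixed linear functional. Within the range of Theorem 1(b), every convex combination of $f_{k_0},\dots,f_k$ therefore obeys the lower bound (8). Averaging these iterates does not remove the bias.

*Remark 5:* The constants in Theorem 1 depend on the target, and we have not quantified them in terms of its centers and weights. The theorem identifies the rate when $|\mathcal B-\mathcal B_*|$ is at most a small multiple of $k^{-2/3}$. It does not determine the rate for a fixed overestimate $\mathcal B>\mathcal B_*$. For resonant targets with three or more atoms we have only the upper bound (7), and we do not know whether rates strictly between $k^{-4/3}$ and $k^{-2}$ occur.
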